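# Sine and Cubic Laws: Sharp Limits on Guiding Additive Rewards in Sequential Random-Order Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free samplers such as VGAS steer a masked diffusion model by correcting its clean-token logits and selecting among particles. We determine worst-case limits of this approach when the denoiser is exact, tokens are revealed one at a time in uniformly random order, and the reward averages $L$ per-token scores in $[0,1]$.

First, guidance that spends $2\delta^2$ nats per token changes the expected reward by at most $\sin(\min\{\delta\ln L,\pi/2\})+O(\sqrt\delta)$, and a Pólya urn attains this value. The standard bound is $\delta\sqrt L$.

Second, the ideal noise-free correction, which adds $\gamma\le1/2$ times the score to each logit, lowers the reward by at most $\gamma^3(1+\ln L)/8$. The cubic scale is sharp. For every $\varepsilon>0$ and all sufficiently small $\gamma$, we construct a binary model of length $\exp(O_\varepsilon(\gamma^{-3}))$ whose reward this correction takes from at least $1-\varepsilon$ to at most $\varepsilon$.

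Finally, we bound what any particle selection rule can add, a bound that is informative when resampling is infrequent.

## 1 Introduction

A masked diffusion model writes a sequence by filling in masked positions in random order [1]. A frozen model of this kind can be aligned with a reward during sampling. GILC [2] adds an estimated reward gradient to the clean-token logits. VGAS [3] lowers the variance of that estimate and pairs it with adaptive particle selection.

The analysis of VGAS has two main ingredients. One is that a correction inside the softmax leaves the unmasking schedule intact. The other, Proposition 1 of [3], writes the guided proposal as a reward tilt with positive inverse temperature, up to a remainder. The bound on the remainder has the same order in the guidance scale as the leading term, and it grows with $L$.

This leaves two questions open. How much reward could a better estimator gain? And once the estimator is perfect, must guidance at least move the reward upward? For logit corrections of size $\gamma$, the general KL bound [4] allows a change of $\gamma\sqrt L/4$ in either direction. Under a fixed decoding order, changes of order one do occur as soon as $\gamma\gg L^{-1/2}$.

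We show that the random order changes both answers for additive rewards. With an exact denoiser and one reveal per step, our contributions are the following.

- **A sine law for the gain.** We find the largest possible change in reward at a given KL budget per token, up to an error that vanishes with the budget. Crossing the whole reward range takes $(1+o(1))\pi^2/(2\ln^2L)$ nats per token.
- **A cubic law for the loss.** The ideal correction is nearly harmless when $\gamma^3\ln L\ll1$. For small $\gamma$, it can reverse the reward almost completely once $\gamma^3\ln L$ exceeds a constant.
- **A ceiling for selection.** Weak guidance with infrequent selection among $N$ particles does little better than the best distribution within $4\ln N$ nats of the base model.

## 2 Background

**Sequential masked diffusion.** Let $p$ be any distribution on $\mathcal V^L$, with $\mathcal V$ finite. From the state $z_k$ with $k$ revealed tokens, the base sampler picks a uniformly random masked position $\ell$ and fills it from $p(x_\ell=\cdot\mid z_k)$. This is the fine-step limit of masked diffusion with an exact denoiser [5].

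Write $\omega_i=(\ell_i,x_{\ell_i})$ for the $i$-th reveal and $P$ for the law of $\omega_{1:L}$. Equivalently, $P$ draws $X\sim p$ and an independent uniform permutation of the positions.

**Additive rewards.** Throughout,
$$r(x)=\frac1L\sum_{\ell=1}^Lh_\ell(x_\ell),\qquad h_\ell:\mathcal V\to[0,1].$$
Base composition and position weight matrix scores are examples. The tokens may be arbitrarily dependent under $p$.

**Guidance and its budget.** A law $Q$ on reveal sequences has *budget $\delta$* if
$$D_k:=\mathrm{KL}(Q_{1:k}\,\|\,P_{1:k})\le2\delta^2k\qquad\text{for every }k.\tag{1}$$
By the chain rule, it suffices that each step costs at most $2\delta^2$ nats.

*Logit guidance of size $\gamma$* keeps the position uniform and adds to the logits a vector $g$ with $\max g-\min g\le\gamma$. The vector may depend on the history and on fresh randomness. The resulting token law $q$ and the base token law $p$ satisfy
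$$\mathrm{KL}(q\|p)\le\gamma^2/8,\qquad \mathbb E_q[q/p]\le e^{\gamma^2/4}.\tag{2}$$
Indeed, $F(t)=\ln\mathbb E_pe^{tg}$ has $F''\le\gamma^2/4$, and the two quantities equal $\int_0^1tF''(t)\,dt$ and $e^{F(2)-2F(1)+F(0)}$. Both are convex in $q$, which covers random $g$. Guidance of size $\gamma$ therefore has budget $\gamma/4$.

**Revisiting VGAS.** The first-order remainder in [3, Proposition 1] has four sources: estimator noise, estimator anisotropy, curvature of the reward, and drift of the denoiser's predictions. An additive reward has no curvature. If the noise and anisotropy also vanish, the correction becomes
$$q_\gamma(x_\ell=v\mid z)\ \propto\ p(x_\ell=v\mid z)\,e^{\gamma h_\ell(v)}.\tag{3}$$
We call (3) the *ideal correction* and write $q_\gamma$ for its output law. Our $\gamma$ is $\kappa\gamma/L$ in the notation of [3]. For a product model, $q_\gamma\propto p\,e^{\gamma Lr}$ exactly.

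## 3 Main Contribution: Sharp Limits for Additive Rewards

We treat arbitrary guidance in §3.1, the ideal correction in §3.2, and selection in §3.3. Appendix A contains the proofs.

### 3.1 What Any Guided Proposal Can Gain

Under $P$ the reveals are exchangeable, so a sampler must pay to make late tokens score differently from early ones. Let
$$y_i=\mathbb E_Q\,h_{\ell_i}(x_{\ell_i}),\qquad \bar y_k=\frac1k\sum_{i\le k}y_i,$$
and let $\mathrm{kl}$ denote the Bernoulli relative entropy.

**Lemma 1 (Cost of a trend).** *For every $Q$ and $k$, $\ \sum_{i=2}^k\mathrm{kl}(y_i\|\bar y_i)\le D_k$.*

The running mean can thus move by only $O(\delta)$ each time the number of revealed tokens doubles. Let $G(\delta,L)$ be the supremum of $|\mathbb E_Qr-\mathbb E_pr|$ over vocabularies, models $p$, additive rewards, and laws $Q$ of budget $\delta$.

**Theorem 1 (Sine law).** *For all $L\ge1$ and $0<\delta\le1$, we have $G(\delta,L)\le\delta(\ln L+3)$. Moreover, for an absolute constant $C$,*
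$$\Big|G(\delta,L)-\sin\big(\min\{\delta\ln L,\ \pi/2\}\big)\Big|\le C\sqrt\delta.$$
*The lower bound is attained on a binary Pólya urn, with $r$ the fraction of ones, by a logit correction costing at most $2\delta^2$ nats at every step.*

In particular, no estimator whose corrections have size $\gamma$ gains more than $\gamma(\ln L+3)/4$. This holds even with unlimited access to the denoiser and its Jacobian.

### 3.2 What the Ideal Correction Can Lose

Theorem 1 also bounds the loss. For the ideal correction, the worst loss is smaller by two powers of $\gamma$.

**Theorem 2 (Cubic law).**

1. *For every $p$, every additive reward and every $0<\gamma\le1/2$,*
$$\mathbb E_pr-\mathbb E_{q_\gamma}r\le\gamma^3(1+\ln L)/8.$$
2. *Let $r$ be the fraction of ones on $\{0,1\}^L$. There are absolute constants $c,\gamma_0>0$ such that, for all $0<\gamma\le\gamma_0$ and all $L$, some $p$ satisfies*
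$$\mathbb E_pr-\mathbb E_{q_\gamma}r\ge c\min\{1,\gamma^3\ln L\}-\gamma.$$
3. *For the same reward and each $\varepsilon\in(0,1/2)$, there are $\gamma_\varepsilon,K_\varepsilon>0$ such that, whenever $0<\gamma\le\gamma_\varepsilon$ and $\ln L\ge K_\varepsilon\gamma^{-3}$, some $p$ satisfies*
$$\mathbb E_pr\ge1-\varepsilon\qquad\text{and}\qquad\mathbb E_{q_\gamma}r\le\varepsilon.$$

Parts 1 and 3 show that the shortest length admitting such a reversal is $\exp(\Theta_\varepsilon(\gamma^{-3}))$ as $\gamma\to0$.

**The mechanism.** Suppose two groups of positions have probabilities $1/2+s$ and $1/2-s$ of being one. The bias (3) raises both probabilities and narrows their gap by a relative amount of order $\gamma^2$. We build a model in which a narrower gap is evidence for a lower reward elsewhere.

Halving the gap takes $O(\gamma^{-2})$ units of $\ln k$ and pays for a reward decrease of order $\gamma$. A full reversal therefore needs about $1/\gamma$ halvings. Fresh gaps come from random Haar patterns at successively finer scales. Each pattern stays invisible until the revealed positions are dense enough to resolve it.

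### 3.3 What Selection Can Add

Consider $N\ge2$ particles. Each follows logit guidance of size $\gamma$, determined by its own history and fresh randomness. After every $B$ reveals, an arbitrary rule replaces the population by $N$ copies of its members. The output is any final particle. The rule may use a fixed temperature, the standardized weights of [3], or a beam.

**Theorem 3 (Selection ceiling).** *With $\delta^2=\gamma^2/8+(\ln N)/B$, the output satisfies, for every $p$ and every additive reward,*
$$\mathbb E\,r\ \le\ \max_{\nu:\ \mathrm{KL}(\nu\|p)\le4\ln N}\mathbb E_\nu r\ +\ \delta(\ln L+5).$$

Bounding the total KL would instead give a ball of radius of order $\gamma^2L+(L/B)\ln N$. The radius in Theorem 3 depends on neither the guidance nor the number of selection rounds.

## 4 Analysis

**Consequences for the effective temperature.** A tilt with positive inverse temperature never lowers the expected reward. By Theorem 2(3), the remainder in [3, Proposition 1] can override the leading term even when three of its four sources vanish. This is consistent with that proposition, but it rules out strengthening it to a monotonicity guarantee. Theorem 2(1) gives the guarantee that does hold.

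The infinite-particle target at a fixed selection temperature, $\pi\propto q_\gamma e^{r/\alpha}$, inherits the example. Since $r\in[0,1]$, we have $\mathbb E_\pi r\le e^{1/\alpha}\varepsilon$.

**Effect of the decoding order.** Under left-to-right decoding, let the first $n$ tokens be fair bits. Let all later tokens equal the indicator that the mean of those bits exceeds $1/2+\gamma/10$, or let them all equal its complement. A bias $\gamma\le1$ raises each bit's mean by at least $\gamma/5$. By Hoeffding's inequality, the reward then moves by $1-o(1)$, in either direction, when $\gamma^{-2}\ll n\ll L$.

On a Pólya urn, every order gives the same reward dynamics. The uniform order therefore minimizes worst-case sensitivity to a per-token KL budget, up to $O(\sqrt\delta)$.

**Limitations.** The results concern additive rewards, consistent conditionals and sequential reveals. They do not cover the neural rewards and parallel reveals in the experiments of [3]. Theorem 2 treats the ideal correction, not the anisotropic estimators used there. Its example is extremely long, as part 1 shows any example must be for small $\gamma$. Theorem 3 is informative only when $B\gg\ln N\ln^2L$, and we do not claim that its constants are sharp.

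## 5 Conclusion

For additive rewards under exact sequential random-order unmasking, small logit corrections accumulate over $\ln L$ scales. This caps the gain from any improved estimator and limits what infrequent selection can add. It also protects the ideal correction from losing much reward until $\gamma^3\ln L$ reaches order one, where that protection can fail completely.

## Appendix A: Deferred Proofs

We prove the results in the order stated. We use the standard inequalities of Pinsker, Doob and Azuma, together with two further tools.

- The Donsker–Varadhan inequality: $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$.
- Hoeffding's comparison [6, Theorem 4]: a continuous convex function of a sample sum has no larger expectation without replacement than with replacement.

### A.1 Proof of Lemma 1

Expose the first $k$ reveals backward: first the unordered set $z_k$, then $\omega_k,\omega_{k-1},\dots$. Let $\mathcal G_i$ be the information available just before $\omega_i$ is exposed. It determines $z_i$. Under $P$, given $\mathcal G_i$, the reveal $\omega_i$ is uniform on the $i$ elements of $z_i$.

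Put $Y_i=h_{\ell_i}(x_{\ell_i})$ and $\bar Y_i=i^{-1}\sum_{j\le i}Y_j$. Apply the chain rule, and then data processing through a Bernoulli draw of mean $Y_i$. This gives
$$D_k\ge\sum_{i=2}^k\mathbb E_Q\,\mathrm{kl}\big(\mathbb E_Q[Y_i\mid\mathcal G_i]\ \big\|\ \bar Y_i\big).$$
Joint convexity of $\mathrm{kl}$ completes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1 (linear bound).** Set $\bar y_0=\mathbb E_pr$ and note that $\bar y_L=\mathbb E_Qr$. Define
$$I_1=\mathrm{kl}(y_1\|\bar y_0),\qquad d_1=|y_1-\bar y_0|,\qquad c_1=1,$$
and, for $i\ge2$,
$$I_i=\mathrm{kl}(y_i\|\bar y_i),\qquad d_i=|y_i-\bar y_i|,\qquad c_i=1/(i-1).$$
Then $|\bar y_i-\bar y_{i-1}|=c_id_i$.

Data processing gives $I_1\le2\delta^2$, and Lemma 1 gives $\sum_{i=2}^kI_i\le2\delta^2k$. Put $\Lambda=\ln L+3$, so that $\sum_i c_i\le\Lambda$. Summation by parts, followed by Cauchy–Schwarz, yields
$$\sum_ic_iI_i\le2\delta^2\Lambda,\qquad\sum_ic_i\sqrt{I_i/2}\le\delta\Lambda.\tag{4}$$
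Pinsker's inequality gives $d_i\le\sqrt{I_i/2}$. Therefore $G(\delta,L)\le\delta\Lambda$.

**Step 2 (sharp upper bound).** Let $x$ lie between $\bar y_{i-1}$ and $\bar y_i$. Every point between the two arguments of $I_i$ is within $2d_i$ of $x$. Taylor's theorem gives
$$I_i\ge\frac{d_i^2}{2(x(1-x)+2d_i)},\qquad\text{so}\qquad d_i\le\sqrt{2I_i\,x(1-x)}+4I_i.$$
The function $\phi(x)=\arcsin\sqrt{(x+\delta)/(1+2\delta)}$ has derivative $1/\big(2\sqrt{x(1-x)+\delta+\delta^2}\big)$. By the mean value theorem and (4),
$$|\phi(\bar y_L)-\phi(\bar y_0)|\le\sum_ic_i\Big(\sqrt{I_i/2}+\frac{2I_i}{\sqrt\delta}\Big)\le\delta\Lambda(1+4\sqrt\delta).$$
Now use $x=(1+2\delta)\sin^2\phi(x)-\delta$ and $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$. Therefore
$$|\bar y_L-\bar y_0|\le\sin(\min\{\delta\ln L,\pi/2\})+C\sqrt\delta.$$

**Step 3 (the urn).** By enlarging $C$, we may assume that $\delta$ is small. Put
$$t=\min\{\delta\ln L,\pi/2\},\qquad\theta_0=\max\{2\delta,\ \sin^2(\pi/4-t/2)\},\qquad a=\delta^{-5}.$$
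Draw $\Theta\sim\mathrm{Beta}(a\theta_0,a(1-\theta_0))$, and let the tokens be i.i.d. $\mathrm{Bernoulli}(\Theta)$ given $\Theta$. The denoiser predicts
$$\theta_k=\frac{a\theta_0+\sum_{i\le k}Y_i}{a+k}.$$

Write $\sigma(\theta)=\sqrt{\theta(1-\theta)}$. Guide by replacing $\theta$ with $\theta+u(\theta)$, where $u=2\delta(\sigma-2\delta)_+$. When $u>0$, every $x\in[\theta,\theta+u]$ satisfies
$$x(1-x)\ge\sigma^2-u\ge(\sigma-2\delta)^2.$$
Therefore $\mathrm{kl}(\theta+u\|\theta)\le2\delta^2$.

**Step 4 (its gain).** Decompose $\theta_k=A_k+M_k$, where
$$A_k=\theta_0+\sum_{i<k}\frac{u(\theta_i)}{a+i+1}.$$
Then $M$ is a martingale with $\mathbb EM_L^2\le1/(4a)$. With probability at least $1-\delta$, we have $\max_k|M_k|\le\delta^2$. Work on that event.

While $A_k\le1-2\delta$, we have $\sigma(A_k)\ge\sqrt\delta$. Also $A_{k+1}-A_k\le\delta^2$ and $|\sigma(x)-\sigma(x')|\le\sqrt{|x-x'|}$. Hence
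$$\arcsin\sqrt{A_{k+1}}-\arcsin\sqrt{A_k}\ \ge\ \frac{\delta}{a+k+1}\cdot\frac{\sigma(A_k)-3\delta}{\sigma(A_k)+\delta}\ \ge\ \frac{\delta(1-4\sqrt\delta)}{a+k+1}.$$
These lower bounds sum to at least $t-C\sqrt\delta$. Since $A$ is nondecreasing, $A_L\ge\sin^2(\pi/4+t/2)-C\sqrt\delta$ whether or not it passes $1-2\delta$.

Finally, $r-\theta_0=(1+a/L)(\theta_L-\theta_0)$. Therefore
$$\mathbb E_Qr-\mathbb E_pr\ge\mathbb EA_L-\theta_0\ge\sin t-C\sqrt\delta.\qquad∎$$

### A.3 Proof of Theorem 2, part 1

**Step 1 (linearizing the tilt).** At a state $z$, let $p_\ell$ and $q_\ell$ be the base and guided token laws. Put
$$t_\ell(v\mid z)=1+\gamma\big(h_\ell(v)-\mathbb E_{p_\ell}h_\ell\big).$$
Then $p_\ell t_\ell$ is a probability law. The law $q_\ell$ is its tilt by $y-\ln(1+y)$, where $y=t_\ell-1\in[-\gamma,\gamma]$. For $\gamma\le1/2$ this exponent lies in $[0,\gamma^2]$. Therefore (2) gives
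$$\mathrm{KL}(q_\ell\|p_\ell t_\ell)\le\gamma^4/8.$$

**Step 2 (comparison with a change of order).** Fix $k$ and define two laws on $(X,\ell_1,\dots,\ell_k)$.

- Under $H$, run $k$ guided steps and then draw $X\sim p(\cdot\mid z_k)$.
- Under $H'$, first draw $X\sim p$. At state $z_i$, reveal a masked position $\ell$ with probability proportional to $t_\ell(X_\ell\mid z_i)$.

Let $V(z)=\mathbb E_p[r\mid z]$ and $c_i=L/(L-i)$. The average of $t_\ell(X_\ell\mid z_i)$ over masked positions is $1+\gamma c_i(r(X)-V(z_i))$. The densities relative to $P$ are thus
$$\frac{dH}{dP}=\prod_{i<k}\frac{q_{\ell_{i+1}}(X_{\ell_{i+1}})}{p_{\ell_{i+1}}(X_{\ell_{i+1}})},\qquad\frac{dH'}{dP}=\prod_{i<k}\frac{t_{\ell_{i+1}}(X_{\ell_{i+1}}\mid z_i)}{1+\gamma c_i(r(X)-V(z_i))}.$$
Let $v_i$ be the mean of $V(z_i)$ under guidance, so that $\mathbb E_Hr(X)=v_k$. Step 1 and $\ln(1+y)\le y$ give
$$0\le\mathrm{KL}(H\|H')\le\frac{k\gamma^4}8+\gamma\sum_{i<k}c_i(v_k-v_i).\tag{5}$$

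**Step 3 (summation).** Let $s_k=\sum_{i<k}c_i\ge k$, let $A_k=s_k^{-1}\sum_{i<k}c_iv_i$, and let $\lambda=\gamma^3/8$. Inequality (5) says that $v_k\ge A_k-\lambda k/s_k$. For $k<L$, it follows that
$$A_{k+1}-A_k=\frac{c_k(v_k-A_k)}{s_{k+1}}\ge-\lambda k\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big).$$
Sum from $A_1=v_0$ and apply (5) at $k=L$. Therefore
$$v_L\ge v_0-\lambda\sum_{k=1}^L\frac1{s_k}\ge v_0-\lambda(1+\ln L).$$
Since $v_0=\mathbb E_pr$ and $v_L=\mathbb E_{q_\gamma}r$, this is part 1. ∎

### A.4 Proof of Theorem 2, parts 2 and 3

Both parts follow from one construction.

**Proposition 1 (Reversing model).** *Fix $\rho\in(0,1/10]$ and set $r_0=(1-3\rho)(1-\rho)+3\rho/2$. There is $K=K(\rho)$ with the following property. If*
$$0<\gamma\le\rho^2/1024,\qquad\gamma\le\Delta\le1-2\rho,\qquad\ln L\ge K\Delta\gamma^{-3},$$
*then some $p$ on $\{0,1\}^L$ satisfies, for the fraction of ones,*
$$\mathbb E_pr\ge r_0-\gamma/2,\qquad\mathbb E_{q_\gamma}r\le r_0-(1-3\rho)\Delta+\gamma/2.$$

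For part 3, take $\rho=\min\{\varepsilon/3,1/10\}$ and $\Delta=1-2\rho$. For part 2, take $\rho=1/10$ and $\Delta=\min\{0.8,\gamma^3\ln L/K\}$, which gives a loss of at least $0.7\Delta-\gamma$. If $\Delta<\gamma$, that bound is negative and a point mass suffices.

*Proof.* Constants $C$ below depend only on $\rho$, not on $K$. We write $Q$ for the guided law.

**Step 1 (parameters).** Set
$$J=\Big\lceil\frac{1024\Delta}{\rho\gamma}\Big\rceil,\qquad\beta=\frac{\rho\gamma^2}{1024}.$$
Let $R$ be the largest power of two with $R^{20J}\le L$, and put $\eta=R^{-1/2}$. For $1\le j\le J$, put $\tau_j=R^{5j}$ and $n_j=\tau_j/R$. Also put $\tau_0=0$, and $\tau_j=\infty$ for $j>J$.

For large $K$ we have $\ln R\ge\gamma\ln L/(C\Delta)$. This is at least $K/(C\gamma^2)$ and at least $\gamma\ln L/C$. Taking $K$ large therefore ensures that
$$\beta\ln R\text{ exceeds any prescribed constant},\qquad\ln R\ge(\ln L)^{2/3},\qquad J\le C\ln R.\tag{6}$$
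In particular, $L^Ce^{-\sqrt R}\le\eta$.

**Step 2 (the model).** Each position has a fixed *type*. The types, and a probability measure $\mu$ on them, are as follows.

- There is one *load* type, of mass $1-3\rho$.
- There are two *engines*, numbered $0$ and $1$. Each is a row of $2n_J$ types of mass $\rho/(2n_J)$.
- There is a *key* type $(j,b,\pm)$ of mass $\rho/(2Jn_j)$ for each $j\le J$, $b\le n_j$ and sign.

There are at most $L^{1/4}$ types. Give each type $c$ a number of positions within one of $\mu(c)L$. We write $\mu[\cdot]$ for an average over types.

*Patterns.* Draw independent uniform signs $\xi_{j,b}$. Level $j$ cuts engine $j\bmod2$ into $n_j$ equal consecutive blocks. Let $\psi_j$ equal $\xi_{j,b}$ on the left half of block $b$, equal $-\xi_{j,b}$ on its right half, and vanish off this engine. Set $\psi_j=0$ for $j>J$. These are sums of Haar functions, so for every $\xi$ and all $i,j\le J$,
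$$\mu[\psi_j]=0,\qquad\mu[\psi_i\psi_j]=\rho\,\mathbf 1\{i=j\}.\tag{7}$$

*Latent index.* Independently, draw $U$ from the grid $\{0,1/R,\dots,J\}$ with
$$\Pr(U=u)\propto\exp(-A\tau_{\lceil u\rceil}),\qquad A=1+\ln(1/\rho).$$
Put $t_i(u)=\min\{1,(u-i+1)_+\}$ and define the amplitudes
$$s_j(u)=\frac{\mathbf 1\{u>j-2\}}8\prod_{i\ge j,\ i\equiv j\ (\mathrm{mod}\ 2)}\Big(1-\frac{t_i(u)}2\Big).$$

*Tokens.* Given $U=u$ and $\xi$, the tokens are independent Bernoulli variables with means
$$m_u=\begin{cases}1-\rho-\Delta u/J&\text{on the load},\\ \frac12+\sum_js_j(u)\psi_j&\text{on the engines},\\ (1\pm\xi_{j,b})/2&\text{on the key type }(j,b,\pm).\end{cases}$$
This defines $p$. Engine means lie in $[1/4,3/4]$, and all non-key means lie in $[\rho,1-\rho]$. For every $\xi$,
$$\mu[m_u]=r_0-(1-3\rho)\Delta u/J.\tag{8}$$

*Strokes.* Call $(j-1,j]$ *stroke $j$*. Its *moving types* are the load and engine $j\bmod2$. On these types,
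$$m_u=m_{j-1}+(u-j+1)v_j\qquad\text{for }u\in[j-1,j],$$
where $v_j=-\Delta/J$ on the load and $v_j=-(m_{j-1}-\frac12)/2$ on the engine. Set $v_j=0$ elsewhere. On the other engine, $m_u=m_{j-1}+\psi_{j+1}/8$ throughout the stroke.

*Posterior.* Let $w_k$ be the posterior of $(U,\xi)$ given $z_k$ under this model. At type $c$ the denoiser predicts $a_k(c)=\mathbb E_{w_k}m_U(c)$.

Keys do not depend on $U$, so the likelihood ratio between any two values of $U$ is at most $\rho^{-k}$. Comparing with $U=0$ gives, on every history,
$$w_k(U>j)\le RJe^{-\tau_{j+1}}\le\eta\qquad\text{for }k\le\tau_{j+1}.\tag{9}$$

**Step 3 (guidance favors larger $u$).** Put $g=e^\gamma-1$. Guidance replaces a prediction $a$ by
$$f(a)=a+a(1-a)\frac g{1+ga}.$$
The map $f$ is increasing and $2$-Lipschitz, and $0\le f(a)-a\le\gamma/4$.

For $u\in[j-1,j]$, define the likelihood score on moving types by
$$S_{j,u}(c,x)=\frac{v_j(c)\,(x-m_u(c))}{m_u(c)(1-m_u(c))},$$
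and let it be zero elsewhere. We claim that
$$\mu\big[S_{j,u}(\cdot,f(m_u))\big]=\mu\Big[\frac{g\,v_j}{1+gm_u}\Big]\ge\beta.\tag{10}$$

Let $\varphi=m_{j-1}-\frac12$ on the moving engine and $\varphi=0$ elsewhere. On that engine $m_u=\frac12+t\varphi$ for some $t\in[\frac12,1]$. By (7), $\mu[\varphi]=0$ and $\mu[\varphi^2]\ge\rho/64$. The engine thus contributes
$$\frac12\,\mu\Big[\varphi\Big(\frac g{1+g/2}-\frac g{1+gm_u}\Big)\Big]=\frac12\,\mu\Big[\frac{g^2t\varphi^2}{(1+g/2)(1+gm_u)}\Big]\ge\frac{\rho g^2}{512}.$$
The load contributes at least $-g\Delta/J\ge-\rho g^2/1024$. Therefore (10) holds.

**Step 4 (a good event).** Let $c_i$ and $x_i$ be the type and token of the $i$-th reveal. A reveal *hits* a block if it lies in that block or is one of its keys. Put
$$H_{j,k}=\frac1k\sum_{i\le k}\psi_j(c_i)\big(x_i-\tfrac12\big).$$
With $Q$-probability at least $1-\eta$, the following hold for all $j\le J$ and $k\le L-L/R$.

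- **(G1)** The type frequencies $\mu_k$ among masked positions satisfy $\|\mu_k-\mu\|_1\le1/R$.
- **(G2)** By time $\tau_j$, a key of every level-$j$ block has been revealed. Thus $\psi_1,\dots,\psi_j$ are known from then on.
- **(G3)** If $j<J$ and $\tau_1\le k\le\tau_jR^3$, at most $3k/R$ of the first $k$ reveals hit a level-$(j+1)$ block that was already hit.
- **(G4)** For each grid point $u\in[j-1,j]$, the sum of $S_{j,u}(c_i,x_i)$ over $\tau_j<i\le k$ is within $k/R$ of the sum of its conditional means. The same holds for $\psi_j(c_i)(x_i-\frac12)$.
- **(G5)** If $k\ge\tau_j$ and $|H_{j,k}-\rho/16|\le\rho/64$, then $w_k(U\le j-1)\le\eta/2$.

For (G1), the masked positions form a uniform subset of size at least $L/R$. By Hoeffding's inequality, each frequency is within $L^{-1/3}$ of its target except with probability $e^{-\sqrt R}$. The total error is at most $L^{-1/12}\le1/R$.

For (G2), all keys of a given block are missed with probability at most $e^{-\rho R/(2J)}$.

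For (G3), the conditional probability of a repeat hit is at most $k/n_{j+1}+1/R\le2/R$ under (G1). Azuma's inequality then gives (G3). Applied conditionally on the first $\tau_j$ reveals, it also gives (G4). Each such failure has probability at most $2e^{-k/(CR^2)}$, with $k\ge R^5$.

For (G5), work first under $P$, conditionally on $(U,\xi)$. By (7), the mean of $H_{j,k}$ is within $1/R$ of $\rho s_j(U)$. If $U\le j-1$, then $\rho s_j(U)\in\{0,\rho/8\}$, so the hypothesis of (G5) requires a deviation of at least $\rho/32$. This has probability at most $2e^{-k\rho^2/512}$. Here Hoeffding's comparison, applied to the log moment generating functions of the individual positions, reduces the claim to independent sampling.

Let $E$ be the event that the level-$j$ signs are known at time $k$ and that the hypothesis of (G5) holds. It is a function of the history. Since $Q_{1:k}\le e^{\gamma k}P_{1:k}$ pointwise,
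$$\mathbb E_Q\big[w_k(U\le j-1)\mathbf 1_E\big]\le e^{\gamma k}P(U\le j-1,\ E)\le2e^{-k\rho^2/1024}.$$
Markov's inequality gives (G5). A union bound and (6) complete this step.

**Step 5 (the posterior advances).** Define the barrier
$$\zeta(k)=\sum_{j=1}^J\min\Big\{1,\ \Big(\log_R\frac k{\tau_jR}\Big)_+\Big\},\qquad\zeta(0)=0.$$
It crosses stroke $j$ between times $\tau_jR$ and $\tau_jR^2$. We show by induction that, on the good event,
$$w_k\big(U<\zeta(k)-\eta\big)\le\eta\qquad\text{for all }k\le L-L/R.\tag{11}$$
This is vacuous for $k\le\tau_1R$. For larger $k$, assume (11) at all earlier times, and choose $j\in\{1,\dots,J+1\}$ with
$$\tau_{j-1}R^3<k\le\tau_jR^3.$$

*Step 5a (distant indices).* Suppose $j\ge2$. For $\tau_{j-1}R^2\le i<k$, (9) and (11) put posterior mass at least $1-2\eta$ on $[j-1-\eta,j]$. On this interval $s_{j-1}$ is within $\eta$ of $1/16$. By (7), (G1) and (G2),
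$$\Big|\mu_i\big[\psi_{j-1}(f(a_i)-\tfrac12)\big]-\frac\rho{16}\Big|\le\frac{\rho\gamma}4+C\eta.$$
The earlier steps number at most $k/R$. Thus (G4) gives $|H_{j-1,k}-\rho/16|\le\rho/64$, and (G5) gives
$$w_k(U\le j-2)\le\eta/2.\tag{12}$$
For $j=1$, the event in (12) is empty.

*Step 5b (positive score behind the barrier).* Let $n\in\{j-1,j\}$ satisfy $1\le n\le J$ and $k\ge\tau_nR$. Let $u\in[n-1,n]$ be a grid point with $u\le\zeta(k)$. We claim that
$$\sum_{i\le k}S_{n,u}(c_i,x_i)\ge\beta k/2.\tag{13}$$

Fix $\tau_n\le i<k$. Then $\zeta(i)\ge n-1$ and $i\le\tau_{n+2}$. By (9) and (11), $w_i$ puts mass at least $1-2\eta$ on
$$[\zeta(i)-\eta,\ n+1]\subset(n-2,\ n+1].$$
On this range the load mean is linear in $U$. The mean on engine $n\bmod2$ changes linearly during stroke $n$, and otherwise changes only by the addition of level $n+2$. Hence
$$v_n(m_U-m_u)\ge-(u-U)_++\tfrac18v_n\psi_{n+2}\mathbf 1\{U>n\}.$$

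The sign of a level-$(n+2)$ block that has not been hit is still uniform and independent of $U$ under $w_i$. On such blocks, the last term has mean zero given $U$. If this level exists, its hit blocks have $\mu$-mass at most $k/n_{n+2}\le1/R$. Writing $(\cdot)_-$ for the negative part, we obtain
$$\mu\big[(v_n(a_i-m_u))_-\big]\le\zeta(k)-\zeta(i)+C\eta.$$

Since $f$ is increasing and $2$-Lipschitz,
$$v_n\big(f(a_i)-f(m_u)\big)\ge-2\big(v_n(a_i-m_u)\big)_-.$$
Combining this with (10) and (G1), the conditional mean of the next score is at least
$$\beta-C\big(\zeta(k)-\zeta(i)+\eta\big).$$

Now $\zeta(k)-\zeta(i)\le\ln(k/i)/\ln R$ and $\sum_{i=1}^k\ln(k/i)\le k$. The first $\tau_n\le k/R$ scores are each bounded by $C$. By (G4), the sum in (13) is at least $k(\beta-C/\ln R-C\eta)$. Therefore (13) follows from (6).

*Step 5c (nearby indices).* Let $u^*$ be the largest grid point not exceeding $\zeta(k)$. Take a grid point $u$ with $j-2<u<\zeta(k)-\eta$, and move from $u$ to $u^*$ along the grid.

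Only strokes $j-1$ and $j$ are visited, and stroke $j$ is visited only if $k>\tau_jR$. So (13) applies at each move. The two engines use independent signs, so the likelihood factors into a part for the moving types and a part for the rest.

On the moving types, the required signs are known by (G2). Their log-likelihood has second derivative at most $Ck$ in absolute value. By (13), each move increases it by at least
$$\frac{\beta k}{2R}-\frac{Ck}{R^2}\ge\frac{\beta k}{4R}.$$

Within a stroke, the other factor and the prior are constant. They can change only on the move from $j-1$ to $j-1+1/R$. That move lowers the log-prior by at most $A\tau_j\le Ak/R$.

If $j<J$, the same move also switches on level $j+1$. Consider an engine token whose level-$(j+1)$ block is hit only once. Averaging over the block's sign leaves that token's likelihood unchanged. By (G3), at most $6k/R$ tokens lie in blocks hit more than once, and each changes the log-likelihood by at most $\ln3$. Therefore
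$$\ln\frac{w_k(U=u)}{w_k(U=u^*)}\le-\frac{\beta k}4\Big(\eta-\frac1R\Big)+\frac{Ck}R\le-\frac kR.$$
There are at most $2R$ such points $u$, and $k\ge R^5$. Their total mass is at most $\eta/2$. Together with (12), this proves (11).

**Step 6 (the rewards).** By (9), the prior puts mass at least $1-\eta$ on $U=0$. Equation (8) then gives $\mathbb E_pr\ge r_0-C\eta$.

For $\tau_JR^2\le k\le L-L/R$, we have $\zeta(k)=J$. On the good event, (8) and (11) bound the probability that the next guided token is one:
$$\mu_k[f(a_k)]\le r_0-(1-3\rho)\Delta+\gamma/4+C\eta.$$
The remaining steps form a fraction at most $C/R$ of the sequence, and the good event fails with probability at most $\eta$. By (6), $C\eta\le\gamma/4$. Averaging over $k$ proves the proposition. ∎

### A.5 Proof of Theorem 3

**Step 1 (cost of a lineage).** Let $q$ be the path law of one guided particle, and let $Q$ be that of the output's lineage.

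A history can occur in a round only if its prefix was present before the preceding selection. At most $N$ particles then try to extend that prefix. Induction and a union bound give
$$Q_{1:k}\le N^{\lceil k/B\rceil}q_{1:k}.$$
By Donsker–Varadhan and (2),
$$D_k\le2\,\mathrm{KL}(Q_{1:k}\|q_{1:k})+\ln\mathbb E_q\frac{q_{1:k}}{P_{1:k}}\le2\ln N+2\delta^2k.$$

We may assume $\delta\le1/5$, since otherwise the claim is trivial. Put $k_0=\lfloor\ln N/\delta^2\rfloor\ge1$. If $k_0\ge L$, then $D_L\le4\ln N$ and we are done. Otherwise,
$$D_{k_0}\le4\ln N,\qquad D_k\le2\delta^2(k+k_0+1)\quad\text{for all }k.$$

**Step 2 (early reveals).** Follow $Q$ for $k_0$ steps and the base sampler afterward. The output law $\nu$ of this process has $\mathrm{KL}(\nu\|p)\le4\ln N$.

Under $P$, Hoeffding's comparison gives
$$\ln\mathbb E\,e^{\lambda(\bar Y_{k_0}-r(X))}\le\frac{\lambda^2}{8k_0}.$$
Applying Donsker–Varadhan and optimizing over $\lambda$ yields
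$$\bar y_{k_0}-\mathbb E_\nu r\le\sqrt{D_{k_0}/(2k_0)}\le\sqrt3\,\delta.$$

**Step 3 (late reveals).** Put $h=\sum_{i=k_0}^{L-1}1/i\le1+\ln L$. With $I_i$ as in A.2, Lemma 1 and summation by parts give
$$\sum_{i>k_0}\frac{I_i}{i-1}\le2\delta^2(h+3).$$
By Pinsker and Cauchy–Schwarz,
$$\bar y_L-\bar y_{k_0}\le\delta\sqrt{h(h+3)}\le\delta(h+3/2).$$
Therefore $\mathbb E_Qr\le\mathbb E_\nu r+\delta(\ln L+5)$. ∎

## Appendix B: Related Work and Positioning

**KL ceilings.** Mroueh [4] bounds reward improvement by the square root of the total KL, and Beirami et al. [7] bound the KL of best-of-$N$. Zhang et al. [8] decompose the KL of a sequential decoder into errors along its rollout. For a bounded reward and an arbitrary base model, this approach gives $\delta\sqrt L$ under (1). Theorems 1 and 3 improve on it by using the budget of every prefix together with exchangeability.

**Guidance guarantees.** Jiao, Chen and Li [9] prove reward improvement in continuous diffusion for guidance based on the conditional expected reward. The correction (3) uses only the score of the token being revealed. Dandapanthula and Boffi [10] analyze the bias of plug-in guidance for Gaussian and Gaussian-mixture targets. Rojas et al. [11] study masked guidance on one and two tokens and argue for preserving the unmasking rate. The closest result to Theorem 2 is [3, Proposition 1], which does not determine the sign of the reward change.

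**Borrowed ideas.** The backward exposure in Lemma 1 is an entropy version of the classical reverse martingale for exchangeable sequences [12]. The movement of a posterior toward the best-fitting wrong model goes back to Berk [13]. Frick, Iijima and Ishii [14] show that a small misspecification can cause a large learning failure when beliefs influence later observations. Proposition 1 uses feedback of this kind. Its multiscale construction, and the matching bound (5), supply the length $\exp(\Theta(\gamma^{-3}))$.
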